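# Beyond Weak Convexity: The Exact Tractability Threshold for Sampling with Difference-of-Convex Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sampling from $\pi\propto\exp(-f-r)$ on $\mathbb R^d$, where $f$ is $\mu$-strongly convex and $L$-smooth, and $r$ applies a fixed Lipschitz difference-of-convex (DC) penalty to each coordinate or block. The known guarantee for the DC Langevin algorithm (DC-LA) is exponential in $d$ for such targets. We determine exactly when exponential cost is necessary. Every penalty has a critical modulus $\mu_c(L)$, defined by an inequality on a single block. If $\mu>\mu_c(L)$, the Poincaré constant of $\pi$ is at most $1/(\mu-\mu_c(L))$ in every dimension, and DC-LA converges in polynomially many steps. The problem remains polynomial at equality. If $\mu<\mu_c(L)$, every algorithm needs $e^{\Omega(d)}$ queries to $f$, even with complete knowledge of $r$. For a scalar penalty whose derivative has largest downward jump $J>0$, we show that $\mu_c(L)\sim J\sqrt{L/(2\pi)}$ as $L\to\infty$. The corresponding threshold for MAP estimation is the weak convexity modulus, which is infinite for these penalties. We also prove NP-hardness for least-squares data fidelities, and dimension-free bounds for overlapping regularizers such as nonconvex total variation.

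## 1. Introduction

A Gibbs distribution $\pi\propto e^{-V}$ on $\mathbb R^d$ is commonly sampled by discretizing the Langevin dynamics

$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t. \tag{1}$$

In Bayesian inverse problems the potential has the form

$$V=f+r=f+(r_1-r_2), \tag{2}$$

with a smooth data fidelity $f$ and a regularizer $r$. Many sparsity penalties and learned priors are differences of convex functions $r_1,r_2$. Several of them, including capped-$\ell_1$, PiL and differences of input-convex neural networks (DICNNs), have concave kinks. No quadratic term makes them convex.

Luu and Wang (2026) introduced DC-LA for such potentials. With Moreau envelopes $r_1^\lambda,r_2^\lambda$, step size $\gamma$ and independent standard Gaussians $Z_k$, it is

$$
\begin{aligned}
Y_{k+1}&=X_k-\gamma\nabla f(X_k)+\gamma\nabla r_2^\lambda(X_k)+\sqrt{2\gamma}\,Z_{k+1},\\
X_{k+1}&=\operatorname{Prox}_{\gamma r_1^\lambda}(Y_{k+1}).
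\end{aligned}\tag{3}
$$

They proved convergence without weak convexity. Their constants are exponential in the squared Lipschitz constants of $r_1$ and $r_2$. When a penalty is applied to every pixel or coefficient, these squares are of order $d$. This leaves a basic question open: **how far beyond weak convexity can one sample in polynomial time?**

We answer it for every regularizer $r(x)=\sum_i p(x_i)$, where the $x_i$ are blocks of fixed size and $p$ has Lipschitz DC components. The data fidelity ranges over all $\mu$-strongly convex, $L$-smooth functions and may couple all the blocks. We define a number $\mu_c(L)$, depending only on $p$ and $L$, and prove the following.

- **(a)** If $\mu>\mu_c(L)$, the dynamics (1) has spectral gap at least $\mu-\mu_c(L)$ for every $f$ and every $d$. For $\mu\ge\mu_c(L)$, DC-LA yields a sampler with polynomial complexity.
- **(b)** If $\mu<\mu_c(L)$, every sampler needs $e^{\Omega(d)}$ queries to $f$ in the worst case.
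- **(c)** Approximately minimizing $V$ needs $e^{\Omega(d)}$ queries as soon as $\mu$ is below the weak convexity modulus $\rho_w$ of $p$.

Thus weak convexity is the exact boundary for MAP estimation, but sampling remains tractable beyond it. Whenever any algorithm can sample the whole class efficiently, a Langevin algorithm can. Table 1 compares the two thresholds. Throughout, $c_0\approx0.399$ denotes the standard normal density at zero.

| Penalty $p$ | MAP threshold $\rho_w$ | Sampling threshold $\mu_c(L)$ |
|---|---|---|
| Capped-$\ell_1$ with slope $\tau$ | $\infty$ | $\sim c_0\tau\sqrt L$ |
| PiL with slope $\tau$ | $\infty$ | $\sim c_0\tau\sqrt L$ |
| MCP, SCAD, log-sum, Geman, Laplace | finite | at most $\rho_w$, and tends to $\rho_w$ |
| $\ell_1-\ell_2$ on groups; DICNNs on disjoint patches | $\infty$ in general | at most $G\sqrt L+2G^2$ |
| Capped-$\ell_1$ with a hinge (Theorem 3.3(iv)) | $\infty$ | $0$ |

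*Table 1. Thresholds for the strong convexity $\mu$ of $f$. Asymptotics are for fixed $p$ and $L\to\infty$. The constant $G$ is the sum of the Lipschitz constants of the two components on one block.*

**Contributions.** The main result is the exact dichotomy (a)–(b) (Theorems 4.1, 4.4 and 5.1). For scalar penalties we evaluate the threshold asymptotically and prove a dimension-free log-Sobolev inequality everywhere above it. We also prove the separation (c), an NP-hardness result for least squares, and a dimension-free guarantee for overlapping regularizers.

### Related work

**Nonsmooth Langevin algorithms.** Renaud et al. (2025) and Johnston et al. (2025) treat weakly convex potentials. Xin and Zhang (2026) obtain near-linear accuracy dependence for convex composite potentials. Chen et al. (2026) give high-accuracy samplers when a functional inequality is assumed. Our question is whether such an inequality holds. General bounds for Lipschitz perturbations (Brigati and Pedrotti, 2024) give $e^{O(d)}$ in our setting.

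**Unbounded spin systems.** Helffer (1998) and Ledoux (2001) derive spectral gaps from one-site estimates. Ledoux's criterion gives a gap $s-(L-\mu)$, where $s$ bounds the one-site gaps from below. Applied to our whole class, it requires $L<2\mu$. Cotar, Deuschel and Müller (2009) and Cotar and Deuschel (2012) restore convexity in lattice gradient models when the nonconvex part of the second derivative has small integral. Our positive results build on these ideas and on the induction of Brascamp and Lieb (1976). What we add is a condition that is also necessary, for all algorithms.

**Quadratic interactions and computational thresholds.** For quadratic $f$, the Gaussian decomposition of Bauerschmidt and Bodineau (2019) gives a criterion in terms of one-site variances. Montanari and Wu (2024) use a decomposition of this kind in regression. For Ising models, Galanis, Kalavasis and Kandiros (2024) prove NP-hardness beyond the spectral criterion, and our Theorem 5.3 uses their idea of mean-field gadgets. These arguments depend on $f$ being quadratic. The best-known exact sampling threshold is that of the hard-core model (Weitz, 2006; Sly, 2010). We know of no earlier exact threshold for a general nonconvex regularizer with a general smooth, strongly convex data fidelity.

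**Sampling versus optimization.** Ma et al. (2019) and Talwar (2019) separate the two tasks using specially constructed nonconvex functions. In our separation, all the nonconvexity is in a standard, known penalty.

## 2. Preliminary

### 2.1 Convexity and smoothness

For $0<\mu<L$, let $\mathcal F_d(\mu,L)$ be the class of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$. Equivalently, $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. The weak convexity modulus $\rho_w\in[0,\infty]$ of $p$ is the least $\rho\ge0$ for which $p+\frac\rho2\|\cdot\|^2$ is convex. We write $A[v]=\langle Av,v\rangle$. The word "smooth", without a constant, means $C^\infty$.

### 2.2 Moreau envelope and proximal operator

Let $g$ be convex and $M$-Lipschitz. Its envelope $g^\lambda$ is convex, $M$-Lipschitz and $\lambda^{-1}$-smooth, and $0\le g-g^\lambda\le\lambda M^2/2$. The map $\operatorname{Prox}_{\gamma g^\lambda}$ is the inverse of $I+\gamma\nabla g^\lambda$.

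### 2.3 Functional inequalities

Let $C_P(\pi)$ and $C_{LS}(\pi)$ be the least constants such that

$$\operatorname{Var}_\pi h\le C_P\,\mathbb E_\pi\|\nabla h\|^2,\qquad \operatorname{Ent}_\pi h^2\le 2C_{LS}\,\mathbb E_\pi\|\nabla h\|^2$$

for all $h\in C_c^\infty$. We use the following standard facts (Bakry, Gentil and Ledoux, 2014).

- Along (1), the $\chi^2$ divergence from $\pi$ decays at rate $2/C_P$, and the KL divergence at rate $2/C_{LS}$.
- Adding a function of oscillation $b$ to $V$ multiplies both constants by at most $e^b$. An $M$-Lipschitz pushforward multiplies them by at most $M^2$.
- If $V$ is smooth and $\alpha$-strongly convex, then $C_{LS}\le1/\alpha$. Moreover, the Brascamp–Lieb inequality $\operatorname{Var}_\pi h\le\mathbb E_\pi(\nabla^2V)^{-1}[\nabla h]$ holds.
- For smooth $V$ and a smooth, compactly supported vector field $Y$, put $\delta Y=\operatorname{div}Y-\langle\nabla V,Y\rangle$. Then
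$$\mathbb E_\pi\langle Y,\nabla h\rangle=-\mathbb E_\pi[h\,\delta Y],\qquad \mathbb E_\pi(\delta Y)^2=\mathbb E_\pi\big[\operatorname{tr}((\nabla Y)^2)+\nabla^2V[Y]\big]. \tag{4}$$
The functions $\delta\nabla\varphi$, $\varphi\in C_c^\infty$, are dense among the mean-zero functions in $L^2(\pi)$.

### 2.4 Query model

A query at $x$ returns any information determined by $f$ in arbitrarily small neighborhoods of $x$, such as its value and derivatives. Algorithms may be adaptive and randomized, and have unlimited computing power. They know $r$, $\mu$, $L$ and the minimizer $x_f$ of $f$. In particular, proximal operators of $r$, $r_1$ and $r_2$ are free.

## 3. The critical modulus of a DC regularizer

**Assumption 1.** $f\in\mathcal F_d(\mu,L)$.

**Assumption 2 (Separable regularizer).** We have $d=mN$, $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^m$, and $r(x)=\sum_{i=1}^Np(x_i)$. Here $p=p_1-p_2$, where $p_1,p_2$ are convex and their Lipschitz constants sum to at most $G$.

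If $p$ is $\rho$-weakly convex, the Brascamp–Lieb inequality for $e^{-u-p}$ holds with $\nabla^2u-\rho I$ in place of the Hessian. We ask for the least $\rho$ with this consequence when the curvature of $u$ is at most $L$.

**Definition 3.1.** For $0\le\rho<L$, let $\mathcal U(\rho,L)$ consist of the smooth functions $u$ on $\mathbb R^m$ with $(\rho+\kappa)I\preceq\nabla^2u\preceq LI$ for some $\kappa>0$. Write $\pi_u\propto e^{-u-p}$. We say that $p$ satisfies $\mathrm{BL}(\rho,L)$ if

$$\operatorname{Var}_{\pi_u}h\le\mathbb E_{\pi_u}(\nabla^2u-\rho I)^{-1}[\nabla h] \tag{5}$$

for all $u\in\mathcal U(\rho,L)$ and $h\in C_c^\infty(\mathbb R^m)$. The *critical modulus* $\mu_c(L)$ is the infimum of such $\rho$, or $L$ if there is none.

By mollification and cutoff, (5) extends to all Lipschitz $h$. Increasing $\rho$ shrinks $\mathcal U(\rho,L)$ and increases the right side of (5). For fixed $u$, that side is continuous in $\rho$. Hence $\mathrm{BL}(\rho,L)$ holds exactly when $\mu_c(L)\le\rho<L$.

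The following bound, proved in Appendix B.1, does not depend on the block size.

**Proposition 3.2.** Under Assumption 2, $\mu_c(L)\le\min\{\rho_w,\;G\sqrt L+2G^2\}$.

Now let $m=1$. Then $p''$ is a finite signed measure. Let $J$ be the largest downward jump of $p'$, or $0$ if there is none. Define

$$\phi(\theta)=\log\int e^{\theta t-Lt^2/2-p(t)}\,dt,\qquad \mu_q(L)=L-\frac1{\sup_\theta\phi''(\theta)}. \tag{6}$$

The next theorem is proved in Appendix B.2.

**Theorem 3.3.** Suppose Assumption 2 holds with $m=1$.

(i) $\mathrm{BL}(\rho,L)$ holds if and only if

$$\mathbb E_{\pi_u}\big[X'^2+\rho X^2\big]+\int X(t)^2\pi_u(t)\,p''(dt)\ge0 \tag{7}$$

for all $u\in\mathcal U(\rho,L)$ and all compactly supported Lipschitz functions $X$.

(ii) If $p$ satisfies $\mathrm{BL}(\rho,L)$, then so does $p+g$ for every convex $g:\mathbb R\to\mathbb R$.

(iii) We have $\mu_q(L)\le\mu_c(L)$. As $L\to\infty$, both tend to $\rho_w$, and both equal $(c_0J+o(1))\sqrt L$.

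(iv) Let $\tau>0$ and $0<16a\le\min\{1/\tau,1/\sqrt L\}$. The penalty
$$p(t)=\tau\min\{|t|,a/2\}+8\tau(|t|-a)_+$$
has $\mu_c(L)=0$ and $\rho_w=\infty$.

**Remark 3.4.** Weak convexity asks for $p''+\rho\ge0$ pointwise. Condition (7) asks only for positivity of a Schrödinger form with potential $p''+\rho$. An $L$-smooth data fidelity cannot concentrate a coordinate on a scale below $L^{-1/2}$. A kink of size $J$ therefore acts like curvature of order $-J\sqrt L$.

## 4. Convergence analysis of DC-LA

We first bound the functional inequality constants and then deduce the iteration complexity.

### 4.1 Separable regularizers

The following theorem is proved in Appendix B.3.

**Theorem 4.1.** Under Assumptions 1 and 2, if $\mu>\mu_c(L)$, then

$$C_P(\pi)\le\frac1{\mu-\mu_c(L)}.$$

If also $m=1$, then $C_{LS}(\pi)$ is bounded by a constant depending only on $p,\mu,L$.

**Remark 4.2.** The proof uses $L$ only to bound the diagonal blocks of $\nabla^2f$. The global smoothness constant can be any finite number. For $f=\frac12\|Ax-y\|^2$ and $m=1$, it suffices that $L$ bounds the squared column norms of $A$.

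### 4.2 Overlapping regularizers

Imaging regularizers often act on overlapping sets of pixels.

**Assumption 3 (Local regularizer).** We have $r(x)=\sum_\alpha p_\alpha(x_{B_\alpha})$ for nonempty sets $B_\alpha\subset\{1,\dots,d\}$. Each $B_\alpha$ meets at most $\Delta$ of these sets, itself included. Each $p_\alpha$ is a difference of convex functions whose Lipschitz constants sum to at most $G$.

Assumption 2 is a case with $\Delta=1$. Nonconvex total variation $\sum_{i\sim j}\psi(x_i-x_j)$ on a square grid has $\Delta=7$. Convolutional DICNNs with sum pooling and a fixed receptive field have $\Delta$ independent of the image size. The next theorem is proved in Appendix B.1.

**Theorem 4.3.** Let $\rho_\Delta=\Delta G\sqrt L+2\Delta^2G^2$. Under Assumptions 1 and 3, if $\mu>\rho_\Delta$, then $C_P(\pi)\le1/(\mu-\rho_\Delta)$. Moreover, $C_{LS}(\pi)$ is bounded in terms of $\mu,L,G,\Delta$ only.

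By Theorem 3.3(iii) and Theorem 5.1 below, the order $G\sqrt L$ cannot be improved.

### 4.3 Iteration complexity

Let $r_1$ and $r_2$ be the sums of the first and second DC components of the penalties. We start (3) from

$$Y_0\sim\mathcal N\big(x_f,(2L)^{-1}I\big),\qquad X_0=\operatorname{Prox}_{\gamma r_1^\lambda}(Y_0).$$

**Theorem 4.4.** Under Assumptions 1 and 3, there are $c,C>0$, depending only on $\mu,L,G,\Delta$, with the following property. For $\varepsilon\in(0,1/2)$, choose

$$T\ge C\max\Big\{1,\ \min\big\{C_P(\pi)\big(d+\log\tfrac1\varepsilon\big),\ C_{LS}(\pi)\log\tfrac d\varepsilon\big\}\Big\},$$

and set $\lambda=c\varepsilon/d$, $\gamma=c\lambda\varepsilon^2/(Td)$ and $K=\lceil T/\gamma\rceil$. Then $\mathrm{TV}(\operatorname{Law}(X_K),\pi)\le\varepsilon$. Consequently, for fixed model parameters:

(a) $\tilde O(d^2/\varepsilon^3)$ iterations suffice in the setting of Theorem 4.1 with $m=1$, and in that of Theorem 4.3.

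(b) $\tilde O(d^4/\varepsilon^3)$ iterations suffice in the setting of Theorem 4.1 for any $m$.

(c) Under Assumption 2 with $\mu=\mu_c(L)$, $\operatorname{poly}(d,1/\varepsilon)$ iterations suffice. In this case DC-LA is run with $(1-\eta)f+\frac{\eta L}2\|\cdot-x_f\|^2$ in place of $f$, where $\eta$ is of order $\varepsilon/d$.

The proof is in Appendix B.4. We have not optimized the exponents.

## 5. Lower bounds

### 5.1 Sampling below the critical modulus

The next theorem, proved in Appendix B.5, completes the dichotomy.

**Theorem 5.1.** Suppose Assumption 2 holds and $0<\mu<\mu_c(L)$. There is $c=c(p,\mu,L)>0$ such that the following holds for all large $N$. For every algorithm making at most $e^{cd}$ queries, there is $f\in\mathcal F_d(\mu,L)$ for which its output law $\hat\pi$ satisfies

$$\mathrm{TV}(\hat\pi,\pi)\ge1-e^{-cd}\qquad\text{and}\qquad W_1(\hat\pi,\pi)\ge c\sqrt d.$$

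Returning $x_f$ already gives Wasserstein error $O(\sqrt d)$. Below the threshold, subexponentially many queries therefore improve on this trivial answer by at most a constant factor. The hard potentials are distant dissipative, so they satisfy the assumptions of Luu and Wang (2026). An exponential dependence on $d$ cannot be removed under those assumptions alone.

### 5.2 MAP estimation

If $\mu\ge\rho_w$, then $V$ is convex. Otherwise its minimization is hard, as we prove in Appendix B.6.

**Theorem 5.2.** Suppose Assumption 2 holds and $0<\mu<\min\{\rho_w,L\}$. There is $c>0$ such that the following holds for all large $N$. For every algorithm making at most $e^{cd}$ queries, there is $f\in\mathcal F_d(\mu,L)$ for which its output $\hat x$ satisfies $V(\hat x)\ge\min V+cd$ with probability at least $1-e^{-cd}$.

For capped-$\ell_1$ with slope $\tau$, MAP estimation is thus hard at every condition number $L/\mu>1$. Sampling is polynomial up to condition number $(1+o(1))\sqrt L/(c_0\tau)$.

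### 5.3 Least-squares data fidelity

A quadratic $f$ is determined by $d+1$ gradient queries, so any obstruction must be computational. Recall $\mu_q$ from (6). The following theorem is proved in Appendix B.7.

**Theorem 5.3.** Suppose Assumption 2 holds with $m=1$, $L$ is rational, and $0<\mu<\mu_q(L)$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples $\pi$ to total variation error $1/2$ for every quadratic $f\in\mathcal F_d(\mu,L)$ with rational coefficients.

For the scalar penalties in the first three rows of Table 1, Theorem 3.3(iii) gives $\mu_q(L)/\mu_c(L)\to1$. Asymptotically, linear inverse problems already attain the threshold.

## 6. Conclusion

For a separable DC regularizer and a smooth, strongly convex data fidelity, sampling has polynomial query complexity exactly when the one-block inequality $\mathrm{BL}(\mu,L)$ holds. DC-LA covers this entire region, which can extend far beyond the region where MAP estimation is tractable.

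The result is a worst-case statement over $f$, so particular instances below the threshold may still be easy. It gives no guarantee for limited-angle tomography, where $f$ is not strongly convex. We leave open the optimal polynomial exponents, and the log-Sobolev inequality down to the exact threshold when $m>1$.

## Appendix A. Lemmas

The first lemma is the heat-flow argument of Kim and Milman (2012) and Mikulincer and Shenfeld (2023).

**Lemma A.1.** Let $\pi^{s,\theta}\propto e^{-s\|x\|^2/2+\langle\theta,x\rangle}\pi$. Suppose $\operatorname{Cov}(\pi^{s,\theta})\preceq\chi(s)I$ for all $s>0$ and all $\theta$. Suppose also that $\chi$ is bounded and that $\chi(s)\le1/s+O(s^{-3/2})$ as $s\to\infty$. Then $C_{LS}(\pi)$ is bounded in terms of $\chi$ alone.

*Proof.* The density $\pi_t=\pi*\mathcal N(0,tI)$ satisfies

$$\nabla^2\log\pi_t(y)=t^{-2}\operatorname{Cov}(\pi^{1/t,y/t})-t^{-1}I.$$

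At $t_1=2\sup\chi$ it is $(2t_1)^{-1}$-strongly log-concave. On any interval $[t_0,t_1]$ with $t_0>0$, the field $-\frac12\nabla\log\pi_t$ is globally Lipschitz, and its flow transports $\pi_{t_0}$ to $\pi_{t_1}$. By Grönwall's inequality, the squared Lipschitz constant of the inverse flow is at most $\exp\int_{t_0}^{t_1}(t^{-2}\chi(1/t)-t^{-1})\,dt$. Substituting $s=1/t$ gives

$$C_{LS}(\pi_{t_0})\le2t_1\exp\int_{1/t_1}^\infty\big(\chi(s)-1/s\big)_+\,ds.$$

Let $t_0\to0$. ∎

**Lemma A.2.** If $g:\mathbb R^m\to\mathbb R$ is continuous, superlinear and nonconvex, then some affine minorant of $g$ touches it at two distinct points.

*Proof.* Choose $z$ with $g^{**}(z)<g(z)$, where $g^{**}$ is the convex envelope. By superlinearity and Carathéodory's theorem, $(z,g^{**}(z))$ is a convex combination, with positive weights, of points of the graph of $g$. They are not all equal. An affine function supporting $g^{**}$ at $z$ passes through all of them. ∎

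The last lemma hides a perturbation inside the class $\mathcal F_d(\mu,L)$ with no loss in either parameter.

**Lemma A.3.** Let $u$ be smooth on $\mathbb R^m$ with $(\mu+\kappa)I\preceq\nabla^2u\preceq(L-\kappa)I$ for some $\kappa>0$. For nonzero $h\in C_c^\infty(\mathbb R^m)$ and $\eta>0$, put

$$q=(\nabla^2u-\mu I)^{-1}[\nabla h]+\eta,\qquad U(z,s)=u(z)+s\,h(z)+\tfrac12s^2q(z).$$

Let $s_0>0$ be sufficiently small and let $\beta>0$. For $\sigma\in\{\pm1\}^N$, define

$$f_\sigma(x)=\min_{0\le s\le s_0}\Big\{\sum_{i=1}^NU(x_i,\sigma_is)+\frac{\beta Ns}{s_0}\Big\}, \tag{8}$$

and set $f_0(x)=\sum_iu(x_i)$ and $S_\sigma(x)=\sum_i\sigma_ih(x_i)$. Then:

(i) $f_\sigma\in\mathcal F_d(\mu,L)$.

(ii) $f_\sigma=f_0$ on the open set $O_\sigma=\{S_\sigma>-\beta N/s_0\}$.

(iii) If $\sigma$ is uniform, any algorithm making $K$ queries to $f_\sigma$ returns a point with $S_\sigma>-\beta N/(2s_0)$ with probability at least $1-(K+2)e^{-c_1N}$. Here $c_1=\beta^2/(8s_0^2\|h\|_\infty^2)$.

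*Proof.* (i) At $s=0$, the joint Hessian of $U(z,s)-\frac\mu2\|z\|^2$ is

$$\begin{pmatrix}\nabla^2u-\mu I&\nabla h\\ \nabla h^\top&q\end{pmatrix}.$$

It is positive definite, because its Schur complement is $\eta$. Outside the support of $h$, the joint Hessian equals $\operatorname{diag}(\nabla^2u-\mu I,\eta)$ for every $s$. By compactness of that support, for small $s_0$ the function is jointly convex on $\mathbb R^m\times[-s_0,s_0]$, and $\nabla_z^2U\preceq LI$ there.

It follows that $f_\sigma-\frac\mu2\|x\|^2$ is a partial minimum of a jointly convex function. Also, $\frac L2\|x\|^2-f_\sigma$ is a maximum of convex functions. Both are therefore convex.

(ii) The expression in (8) is convex in $s$, with derivative $S_\sigma(x)+\beta N/s_0$ at $s=0$. On $O_\sigma$ it is minimized at $s=0$.

(iii) Fix the random seed and run the algorithm on $f_0$. The queries, the output and the minimizer of $f_0$ are at most $K+2$ points that do not depend on $\sigma$. By Hoeffding's inequality, each satisfies $S_\sigma>-\beta N/(2s_0)$ except with probability $e^{-c_1N}$. When all of them do, (ii) shows that $f_\sigma$ and $f_0$ have the same minimizer and give the same answers. The two runs then coincide. ∎

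## Appendix B. Proofs

### B.1 Proof of Theorem 4.3 and Proposition 3.2

Mollification preserves Assumptions 1 and 3 and changes $V$ by a uniformly small amount. We may therefore assume that $f$ and all $p_\alpha$ are smooth. We prove the stronger inequality

$$\operatorname{Var}_\pi h\le\mathbb E_\pi(\nabla^2f-\rho_\Delta I)^{-1}[\nabla h]. \tag{9}$$

Fix $\varphi\in C_c^\infty$. Let $P_\alpha$ be the coordinate projection onto $B_\alpha$, and let $Y_\alpha=P_\alpha\nabla\varphi$. Define

$$y_\alpha^2=\mathbb E\|Y_\alpha\|^2,\qquad a_\alpha^2=\mathbb E\|P_\alpha\nabla^2\varphi\,P_\alpha\|_F^2,\qquad b_\alpha^2=\mathbb E(\delta Y_\alpha)^2.$$

For smooth $g$, apply the first identity in (4) to the function $\langle\nabla g,Y_\alpha\rangle$. This gives

$$\mathbb E\,\nabla^2g[Y_\alpha]=-\mathbb E\big\langle\nabla g,\ Y_\alpha\,\delta Y_\alpha+P_\alpha\nabla^2\varphi\,Y_\alpha\big\rangle,$$

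and hence

$$\big|\mathbb E\,\nabla^2g[Y_\alpha]\big|\le\|P_\alpha\nabla g\|_\infty\,y_\alpha(a_\alpha+b_\alpha). \tag{10}$$

Since $\|P_\alpha\nabla r\|_\infty\le\Delta G$, the second identity in (4) and (10) imply

$$b_\alpha^2-a_\alpha^2\le Ly_\alpha^2+\Delta G\,y_\alpha(a_\alpha+b_\alpha).$$

Thus $b_\alpha\le a_\alpha+(\sqrt L+\Delta G)y_\alpha$. This is immediate if $a_\alpha+b_\alpha\le\sqrt L\,y_\alpha$, and otherwise follows on dividing by $a_\alpha+b_\alpha$.

Now apply (10) to $g=p_\alpha$:

$$
\begin{aligned}
\mathbb E\,\nabla^2p_\alpha[\nabla\varphi]
&\ge-2Ga_\alpha y_\alpha-(G\sqrt L+\Delta G^2)y_\alpha^2\\
&\ge-\frac{a_\alpha^2}\Delta-(G\sqrt L+2\Delta G^2)y_\alpha^2.
\end{aligned}
$$

Each coordinate belongs to at most $\Delta$ sets. Hence $\sum_\alpha a_\alpha^2\le\Delta\,\mathbb E\|\nabla^2\varphi\|_F^2$ and $\sum_\alpha y_\alpha^2\le\Delta\,\mathbb E\|\nabla\varphi\|^2$. Summing over $\alpha$ and using (4) with $Y=\nabla\varphi$, we obtain

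$$\mathbb E(\delta\nabla\varphi)^2\ge\mathbb E(\nabla^2f-\rho_\Delta I)[\nabla\varphi].$$

The density statement after (4) gives

$$\operatorname{Var}h=\sup_\varphi\big\{2\,\mathbb E\langle\nabla h,\nabla\varphi\rangle-\mathbb E(\delta\nabla\varphi)^2\big\}.$$

Completing the square proves (9), and with it the Poincaré bound.

The measure $\pi^{s,\theta}$ has its data fidelity in $\mathcal F_d(\mu+s,L+s)$. Its covariance is therefore at most $\chi(s)I$, where

$$\chi(s)^{-1}=\mu+s-\Delta G\sqrt{L+s}-2\Delta^2G^2.$$

This expression is positive at $s=0$. It is increasing because $\Delta G<\sqrt L$. Lemma A.1 gives the log-Sobolev bound.

For Proposition 3.2, apply (9) to a single block, with $f=u$ and $\Delta=1$. This gives $\mu_c(L)\le G\sqrt L+2G^2$. The bound by $\rho_w$ is the classical Brascamp–Lieb inequality, applied after mollifying $p$. ∎

### B.2 Proof of Theorem 3.3

**(i)** Put $V=u+p$ and $\delta X=X'-V'X$. Almost everywhere,

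$$(\delta X)^2\pi_u=X'^2\pi_u-V'\,(X^2\pi_u)'.$$

After integrating by parts, (7) becomes

$$\mathbb E(\delta X)^2\ge\mathbb E(u''-\rho)X^2. \tag{11}$$

Every continuous, compactly supported, mean-zero function $g$ equals $\delta X$ for $X(t)=\pi_u(t)^{-1}\int_{-\infty}^tg\,\pi_u$. This $X$ is Lipschitz and compactly supported. Such functions $g$ are dense among the mean-zero functions in $L^2(\pi_u)$. Thus, for Lipschitz $h$,

$$\operatorname{Var}h=\sup_X\big\{2\,\mathbb E[h'X]-\mathbb E(\delta X)^2\big\}.$$

If (11) holds, completing the square gives (5). Conversely, (5) with $h'=(u''-\rho)X$ gives (11).

**(ii)** We split the line at a point, as in Miclo (2008) and Roustant, Barthe and Iooss (2017). Fix $u\in\mathcal U(\rho,L)$, and put $w=(u''-\rho)^{-1}$ and $\nu\propto e^{-u-p-g}$. Suppose that $\operatorname{Var}_\nu h>\mathbb E_\nu[wh'^2]$ for some $h\in C_c^\infty$. Replacing $h'$ by $|h'|$ cannot decrease the variance, so we may instead take $h$ bounded and nondecreasing. Define

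$$D_\pm(t_0)=\int_{\pm(t-t_0)>0}\big[(h-h(t_0))^2-wh'^2\big]\,d\nu.$$

These functions are continuous, and their sum is bounded below by a positive constant. Also, $D_\pm(t_0)\to0$ as $t_0\to\pm\infty$. Hence $D_+(t_0)=D_-(t_0)>0$ for some $t_0$.

Choose $\theta\in\partial g(t_0)$ and let $v=u+\theta t\in\mathcal U(\rho,L)$. The density $d\nu/d\pi_v$ is nonincreasing to the right of $t_0$. There it is a positive mixture of indicators of intervals $(t_0,b)$. So for some $b\in(t_0,\infty]$,

$$\int_{t_0}^b\big[(h-h(t_0))^2-wh'^2\big]\,d\pi_v>0.$$

Let $h_+$ equal $h-h(t_0)$ on $(t_0,b)$, extended continuously by constants. Then $h_+\ge0$ and $\mathbb E_{\pi_v}[h_+^2-wh_+'^2]>0$. The same construction on the left gives $h_-\le0$ with the same property.

The two functions vanish on complementary half-lines. Choose $a>0$ so that $h_++ah_-$ has mean zero under $\pi_v$. This Lipschitz function violates (5) for $p$ and $v$, a contradiction.

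**(iii)** Taking $u=Lt^2/2-\theta t$ and $h(t)=t$ in (5) shows that $\mu_q\le\mu_c$.

*Lower bounds.* Let $Z$ be standard normal and put $p_L(y)=-\log\mathbb E\,e^{-p(y+Z/\sqrt L)}$. Then $\phi(\theta)=\theta^2/(2L)-p_L(\theta/L)+\text{const}$. Consequently

$$\mu_q(L)=\frac{L\rho_L}{L+\rho_L},\qquad \rho_L=\sup_y\big(-p_L''(y)\big).$$

Here $\rho_L\ge0$, since $p_L$ is $G$-Lipschitz. As $p_L\to p$ uniformly, $\liminf\rho_L\ge\rho_w$. Together with Proposition 3.2, this shows that $\mu_q$ and $\mu_c$ tend to $\rho_w$.

Suppose that $p'$ drops by $J>0$ at $t_0$. Let $b$ be the average of its two one-sided values. By dominated convergence, in $L^2$,

$$R_L:=e^{p(t_0)-p(t_0+Z/\sqrt L)}=1+L^{-1/2}\big(\tfrac J2|Z|-bZ\big)+o(L^{-1/2}).$$

Since $\mathbb E[(Z^2-1)|Z|]=2c_0$,

$$-p_L''(t_0)=L\,\frac{\mathbb E[(Z^2-1)R_L]}{\mathbb E R_L}-p_L'(t_0)^2=(c_0J+o(1))\sqrt L.$$

Thus $\mu_q(L)\ge(c_0J+o(1))\sqrt L$. This is also true, trivially, when $J=0$.

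*Upper bound.* Fix $\eta>0$. Choose $K$ so large that both $\int_{-K}^Ke^{-z^2/2}dz$ and $\int_0^Ke^{z-z^2/2}dz$ are at least $1/((1+\eta)c_0)$. This is possible because their limits are $1/c_0$ and about $1.39/c_0$.

Fix $u\in\mathcal U(0,L)$ and $t_0\in\mathbb R$, and write $t=t_0+z/\sqrt L$. After a reflection if necessary, $b=-u'(t_0)/\sqrt L\ge0$. Since $u''\le L$,

$$\pi_u(t)\ge\pi_u(t_0)\,e^{-G|z|/\sqrt L}\,e^{bz-z^2/2}.$$

If $b\le1$, put $I=[-K,K]$ and $w(z)=e^{bz-z^2/2}$. Otherwise put $I=[0,K]$ and $w(z)=e^{z-z^2/2}$. In both cases $\int_Iw\ge1/((1+\eta)c_0)$ and $w\ge e^{-K-K^2/2}$ on $I$. For large $L$ we also have $\pi_u(t_0)w(z)\le(1+\eta)\pi_u(t)$ on $I$.

For $z\in I$, the Cauchy–Schwarz inequality gives

$$X(t_0)^2\le(1+\eta)X(t)^2+(1+\eta^{-1})\frac K{\sqrt L}\int_{t_0+I/\sqrt L}X'^2.$$

Multiply by $\pi_u(t_0)$ and average against $w$ to obtain

$$X(t_0)^2\pi_u(t_0)\le\int_{|t-t_0|\le K/\sqrt L}\Big[(1+\eta)^3c_0\sqrt L\,X^2+\frac{C_\eta}{\sqrt L}X'^2\Big]d\pi_u. \tag{12}$$

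Let $J_L$ be the supremum of the mass that the negative part of $p''$ gives to an interval of length $2K/\sqrt L$. That measure is finite, so $J_L\to J$. Integrate (12) against it in the variable $t_0$. Once $C_\eta J_L\le\sqrt L$, we obtain (7) with $\rho=(1+\eta)^3c_0J_L\sqrt L$. Since $\eta$ is arbitrary, this proves (iii).

**(iv)** The negative part of $p''$ has mass $2\tau$ and lies in $[-a,a]$. The positive part has mass $8\tau$ at each of $\pm a$.

For $t\in[-a,a]$, choose an endpoint $e\in\{\pm a\}$ with $u'(t)(e-t)\le0$. For every $s$ between $t$ and $e$,

$$\pi_u(t)\le e^{2La^2+\tau a/2}\,\pi_u(s)\le2\pi_u(s).$$

Since $X(t)^2\le2X(e)^2+4a\big|\int_t^eX'^2\big|$, it follows that

$$X(t)^2\pi_u(t)\le4X(e)^2\pi_u(e)+8a\,\mathbb E X'^2.$$

Integrate against the negative part of $p''$ and use $16a\tau\le1$. This gives (7) with $\rho=0$. The concave kinks at $\pm a/2$ give $\rho_w=\infty$. ∎

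### B.3 Proof of Theorem 4.1

By mollification, assume that $f$ is smooth and that its derivatives of each order at least two are bounded. Put $\rho=\mu_c(L)$. Fix $h\in C_c^\infty(\mathbb R^d)$ and let $q=\|\nabla h\|^2/(\mu-\rho)$. Introduce a scalar variable $s$, and integrate out the blocks one at a time:

$$
\begin{aligned}
F_0(x,s)&=f(x)+s\,h(x)+\tfrac12s^2q(x),\\
F_j(x_{j+1},\dots,x_N,s)&=-\log\int e^{-F_{j-1}-p(x_j)}\,dx_j.
\end{aligned}
$$

Gaussian decay justifies differentiation under the integrals, so every $F_j$ is smooth. Let $H_j$ be its Hessian in all variables, evaluated at $s=0$. Write a direction as $(\xi,t)$, where $t$ is the $s$-component. We claim that

$$H_j[(\xi,t)]\ge\rho\|\xi\|^2,\qquad H_j[(\xi,0)]\ge\mu\|\xi\|^2, \tag{13}$$

that $H_j$ is bounded, and that its diagonal block for each remaining $x_i$ is at most $LI$.

For $j=0$, this follows from

$$H_0[(\xi,t)]=\nabla^2f[\xi]+2t\langle\nabla h,\xi\rangle+t^2q.$$

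Assume the claim for $j-1$. Set $s=0$ and fix $x_{j+1},\dots,x_N$. Let $u$ be $F_{j-1}$ as a function of $z=x_j$. Then $u\in\mathcal U(\rho,L)$. For a direction $e=(\xi,t)$ in the remaining variables,

$$H_j[e]=\mathbb E_{\pi_u}H_{j-1}[(0,e)]-\operatorname{Var}_{\pi_u}(\partial_eF_{j-1}).$$

The upper bounds therefore pass to $H_j$. The function $\partial_eF_{j-1}$ is Lipschitz in $z$, because $H_{j-1}$ is bounded. Applying (5) to it gives

$$
\begin{aligned}
H_j[e]&\ge\mathbb E_{\pi_u}\Big[H_{j-1}[(0,e)]-(\nabla^2u-\rho I)^{-1}[\nabla_z\partial_eF_{j-1}]\Big]\\
&=\mathbb E_{\pi_u}\min_{\zeta\in\mathbb R^m}\Big\{H_{j-1}[(\zeta,e)]-\rho\|\zeta\|^2\Big\}.
\end{aligned}
$$

By (13) for $j-1$, the minimum is at least $\rho\|\xi\|^2$. It is at least $\mu\|\xi\|^2$ when $t=0$. This completes the induction.

At $j=N$, (13) reads

$$0\le F_N''(0)=\mathbb E_\pi q-\operatorname{Var}_\pi h,$$

which is the Poincaré inequality.

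Now let $m=1$. Theorem 3.3(ii) with $g(t)=st^2/2$ gives $\mu_c(L+s)\le\mu_c(L)+s$. Proposition 3.2 gives $\mu_c(L+s)\le G\sqrt{L+s}+2G^2$. The Poincaré inequality just proved, applied to $\pi^{s,\theta}$, shows that its covariance is at most $\chi(s)I$, where

$$\chi(s)^{-1}=\max\big\{\mu-\mu_c(L),\ \mu+s-G\sqrt{L+s}-2G^2\big\}.$$

Lemma A.1 finishes the proof. ∎

### B.4 Proof of Theorem 4.4

Translate and normalize so that $x_f=0$ and $f(0)=0$. Constants $C$ depend only on $\mu,L,G,\Delta$. By Assumption 3, $r_1$ and $r_2$ are $\Delta G\sqrt d$-Lipschitz. For small $c$, we have $\gamma\le\lambda\le1$ and $\gamma\le1/L$.

*Smoothing and mixing.* Let $V_\lambda=f+r_1^\lambda-r_2^\lambda$ and $\pi_\lambda\propto e^{-V_\lambda}$. We have $\|V-V_\lambda\|_\infty\le C\lambda d$. For small $c$, it follows that $\mathrm{TV}(\pi,\pi_\lambda)\le\varepsilon/4$, and that the functional inequality constants of $\pi_\lambda$ are at most twice those of $\pi$.

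The bounds

$$\tfrac\mu2\|x\|^2-C\sqrt d\,\|x\|\le V_\lambda(x)-V_\lambda(0)\le\tfrac L2\|x\|^2+C\sqrt d\,\|x\|$$

show that $Y_0$ has density at most $e^{Cd}$ relative to $\pi_\lambda$. Hence the diffusion (1) for $V_\lambda$, started from $Y_0$, is within $\varepsilon/4$ of $\pi_\lambda$ in total variation at time $K\gamma\ge T$.

*Moments.* Put $P=\operatorname{Prox}_{\gamma r_1^\lambda}$ and $b=\nabla V_\lambda\circ P$. As Luu and Wang (2026) observed,

$$Y_{k+1}=Y_k-\gamma b(Y_k)+\sqrt{2\gamma}\,Z_{k+1}.$$

We have $\|Py-y\|\le C\gamma\sqrt d$, and $I-\gamma\nabla f$ is a $(1-\gamma\mu)$-contraction. Thus

$$\|y-\gamma b(y)\|\le(1-\gamma\mu)\|y\|+C\gamma\sqrt d.$$

It follows that $\mathbb E\|Y_{k+1}\|^2\le(1-\gamma\mu)\mathbb E\|Y_k\|^2+C\gamma d$. Therefore $\mathbb E\|Y_k\|^2+\mathbb E\|b(Y_k)\|^2\le Cd$ for all $k$.

*Discretization.* On $[k\gamma,(k+1)\gamma]$, interpolate by

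$$\hat Y_t=Y_k-(t-k\gamma)b(Y_k)+\sqrt2\,(B_t-B_{k\gamma}).$$

By Girsanov's theorem, as in Dalalyan (2017), the KL divergence of the law of $\hat Y$ from that of the diffusion is at most

$$\frac14\sum_{k<K}\int_{k\gamma}^{(k+1)\gamma}\mathbb E\|b(Y_k)-\nabla V_\lambda(\hat Y_t)\|^2\,dt. \tag{14}$$

Two contributions are immediate:

$$\|b-\nabla V_\lambda\|_\infty^2\le C\gamma^2d/\lambda^2,\qquad \mathbb E\|\nabla f(\hat Y_t)-\nabla f(Y_k)\|^2\le C\gamma d.$$

For $g\in\{r_1^\lambda,r_2^\lambda\}$, let $D(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$. Convexity and smoothness give $\|\nabla g(y)-\nabla g(x)\|^2\le2D(y,x)/\lambda$.

The function $D(\cdot,x)$ is convex and $C\sqrt d$-Lipschitz. The conditional mean of $Y_{k+1}$ at time $t$ is within $\gamma\|b(Y_k)\|$ of $\hat Y_t$. Jensen's inequality therefore yields

$$
\begin{aligned}
\mathbb E D(\hat Y_t,Y_k)&\le\mathbb E D(Y_{k+1},Y_k)+C\gamma d\\
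&\le\mathbb E g(Y_{k+1})-\mathbb E g(Y_k)+C\gamma d.
\end{aligned}
$$

The differences telescope, and $|\mathbb E g(Y_K)-\mathbb E g(Y_0)|\le Cd$. Hence (14) is at most $CT\gamma d/\lambda=Cc\varepsilon^2$. By Pinsker's inequality, $\mathrm{TV}(\operatorname{Law}(Y_K),\pi)\le3\varepsilon/4$ for small $c$.

*The final proximal step.* The map $P^{-1}=I+\gamma\nabla r_1^\lambda$ is bi-Lipschitz, with Jacobian at least one. So $P_\#\pi$ has density at least $\pi(P^{-1}x)$. The identity $\mathbb E_\pi\langle x,\nabla V\rangle=d$ gives $\mathbb E_\pi\|x\|^2\le Cd$. Consequently

$$\mathrm{TV}(P_\#\pi,\pi)\le\mathbb E_\pi\big|V(P^{-1}x)-V(x)\big|\le C\gamma d\le\varepsilon/4.$$

Since $X_K=PY_K$, this proves the main assertion, with $K=O(T^2d^2/\varepsilon^3)$. Parts (a) and (b) follow from Theorems 4.1 and 4.3.

For (c), let $f_\eta=(1-\eta)f+\frac{\eta L}2\|x\|^2$. This function is $L$-smooth and $(\mu+\eta(L-\mu))$-strongly convex. By Theorem 4.1, its target has Poincaré constant at most $1/(\eta(L-\mu))$. Since $f_\eta\ge f$, that target differs from $\pi$ in total variation by at most $\mathbb E_\pi(f_\eta-f)\le C\eta d$. Take $\eta$ to be a small multiple of $\varepsilon/d$, and apply the main assertion with accuracy $\varepsilon/2$. ∎

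### B.5 Proof of Theorem 5.1

Since $\mathrm{BL}(\mu,L)$ fails, there are $u\in\mathcal U(\mu,L)$ and $h\in C_c^\infty$ with

$$\operatorname{Var}_{\pi_u}h>\mathbb E_{\pi_u}(\nabla^2u-\mu I)^{-1}[\nabla h].$$

Replace $u$ by $(1-\kappa)u+\frac{\kappa\mu}2\|\cdot\|^2$ for a small $\kappa>0$. The strict inequality persists by dominated convergence, and the Hessian is now bounded away from both $\mu$ and $L$.

In Lemma A.3, choose $\eta$ so small that $\operatorname{Var}_{\pi_u}h>\mathbb E_{\pi_u}q$. Then the function

$$W(s)=-\log\int e^{-U(z,s)-p(z)}\,dz$$

satisfies $W''(0)=\mathbb E_{\pi_u}q-\operatorname{Var}_{\pi_u}h<0$. We can therefore choose a small $s_0$, and then $\beta>0$, such that

$$\tfrac12\big(W(s_0)+W(-s_0)\big)\le W(0)-3\beta.$$

None of these choices depends on $N$.

Let $\sigma$ be uniform. By Hoeffding's inequality, $\sum_iW(\sigma_is_0)\le N(W(0)-2\beta)$ except with probability $e^{-c_2N}$, for some $c_2>0$. On this event, taking $s=s_0$ in (8) gives

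$$\int e^{-f_\sigma-r}\ge\exp\Big(-\sum_iW(\sigma_is_0)-\beta N\Big)\ge e^{\beta N}\int e^{-f_0-r}.$$

Since $f_\sigma=f_0$ on $O_\sigma$, the target $\pi_\sigma\propto e^{-f_\sigma-r}$ then satisfies $\pi_\sigma(O_\sigma)\le e^{-\beta N}$.

Let $\hat\pi_\sigma$ be the output law of a $K$-query algorithm on $f_\sigma$, and put $c_3=\min\{c_1,c_2,\beta\}$. Averaging over $\sigma$ and using Lemma A.3(iii), we find a $\sigma$ with

$$\pi_\sigma\Big(S_\sigma>-\frac{\beta N}{s_0}\Big)+\hat\pi_\sigma\Big(S_\sigma\le-\frac{\beta N}{2s_0}\Big)\le(K+4)e^{-c_3N}.$$

For $K\le e^{cd}$ with $c$ small, this proves the total variation bound. The function $S_\sigma$ is $\|\nabla h\|_\infty\sqrt N$-Lipschitz, so the complements of the two displayed sets are at distance at least a constant times $\sqrt N$. This proves the Wasserstein bound. ∎

### B.6 Proof of Theorem 5.2

Choose $\mu'$ with $\mu<\mu'<\min\{\rho_w,L\}$. By Lemma A.2, there is a function $u(z)=\frac{\mu'}2\|z\|^2-\langle\theta,z\rangle$ for which $u+p$ has two distinct global minimizers $z_+$ and $z_-$. Choose $h\in C_c^\infty$ with $h(z_\pm)=\pm1$, and apply Lemma A.3 with $\eta=1$.

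Put $W_0(s)=\min_z\{U(z,s)+p(z)\}$. Evaluating at $z_\pm$ gives $W_0(s)\le W_0(0)-|s|+O(s^2)$. Hence $W_0(\pm s_0)\le W_0(0)-2\beta$ for small $s_0$ and some $\beta>0$. Taking $s=s_0$ in (8), we get, for every $\sigma$,

$$\min(f_\sigma+r)\le NW_0(0)-\beta N.$$

On $O_\sigma$, however, $f_\sigma+r=f_0+r\ge NW_0(0)$. By Lemma A.3(iii), there is a $\sigma$ for which the output lies in $O_\sigma$ with probability at least $1-(K+2)e^{-c_1N}$. ∎

### B.7 Proof of Theorem 5.3

We use the fact that, for some fixed $\delta_0>0$, approximating MAX-CUT on cubic graphs within a factor $1-\delta_0$ is NP-hard (Alimonti and Kann, 2000).

*The instance.* Choose a rational $\ell$ with $1/\sup\phi''<\ell<L-\mu$. The function $\theta^2/(2\ell)-\phi(\theta)$ is smooth and nonconvex. It grows quadratically, because $\phi(\theta)=\theta^2/(2L)+O(1+|\theta|)$. By Lemma A.2, subtracting an affine function leaves a function $W\ge0$ with at least two zeros. Let $\theta_0-a$ and $\theta_0+a$ be its extreme zeros.

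Let $M$ be the adjacency matrix of a cubic graph on $n$ vertices. For constants $\eta>0$ and $K\in\mathbb N$ chosen below, define

$$\mathcal E(\theta)=\sum_{v=1}^nW(\theta_v)+\frac\eta2M[\theta-\theta_0\mathbf 1].$$

Draw $\theta$ with density proportional to $e^{-K\mathcal E}$. Given $\theta$, draw independent variables $x_{v,i}$, $1\le i\le K$, with density $e^{\theta_vt-Lt^2/2-p(t)-\phi(\theta_v)}$.

The terms involving $\phi$ cancel in the joint density. Thus $\theta$ given $x$ is an explicit Gaussian. The law of $x\in\mathbb R^{nK}$ is proportional to $e^{-f-r}$, where $f$ is quadratic with

$$\nabla^2f=LI-(\ell^{-1}I+\eta M)^{-1}\otimes\frac{\mathbf 1\mathbf 1^\top}K.$$

Since $\|M\|\le3$, we have $f\in\mathcal F_{nK}(\mu,L)$ for small $\eta$.

*A sample gives a large cut.* Let $\sigma_v$ be the projection of $(\theta_v-\theta_0)/a$ onto $[-1,1]$, and put $e_v=\theta_v-\theta_0-a\sigma_v$. Then

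$$\tfrac12M[\theta-\theta_0\mathbf 1]\ge\tfrac{a^2}2M[\sigma]-3\sum_v\big(a|e_v|+e_v^2\big).$$

The function $W$ is positive where $e_v\ne0$ and grows quadratically. Hence $\frac12W(\theta_v)-3\eta(a|e_v|+e_v^2)\ge-o(\eta)$ as $\eta\to0$, uniformly in $\theta_v$. It follows that

$$\mathcal E(\theta)\ge\frac12\sum_vW(\theta_v)+\frac{\eta a^2}2M[\sigma]-o(\eta)\,n.$$

Let $\sigma^*$ minimize $M[\cdot]$ on $\{\pm1\}^n$. On the cube of side $\eta$ centered at $\theta_0\mathbf 1+a\sigma^*$, we have $\mathcal E\le\frac{\eta a^2}2M[\sigma^*]+O(\eta^2)n$. Therefore

$$\mathbb P\big(M[\sigma]\ge M[\sigma^*]+\delta_0n\big)\le\Big[\eta^{-1}e^{-K(\eta a^2\delta_0/2-o(\eta))}\int e^{-W/2}\Big]^n.$$

Choose $\eta$ small and rational, and then $K$ large, so that the right side is at most $10^{-n}$. Both are independent of the graph.

The slope of the subtracted affine function, and the numbers $\theta_0$ and $a$, may be replaced by rationals within $\eta^2$. This changes $\mathcal E$ by $O(\eta^2)\sum_v(1+|\theta_v|)$ and each $\sigma_v$ by $O(\eta^2)$, which the estimates absorb. The coefficients of $f$ are then rational and computable in polynomial time.

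Since $M$ has zero diagonal, the coordinates of $\sigma$ can be rounded to $\pm1$ one at a time without increasing $M[\sigma]$. A sign vector $\sigma$ defines a cut of size $(3n-M[\sigma])/4$, and the maximum cut is at least $3n/4$. A sampler with total variation error $1/2$ therefore gives a $(1-\delta_0/3)$-approximate maximum cut with probability at least $1/3$. A polynomial-time sampler would imply $\mathrm{NP}\subset\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎
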